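# Sharp Limits of Nested Variable Selection for the Linear Discriminant Rule in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo and Kubokawa proposed the criterion MEC for selecting variables in the linear discriminant rule, and established its asymptotic optimality. We determine how far this result can be improved when the candidates are nested. We treat two equally likely normal populations with a common covariance matrix, comparable sample sizes $N_1,N_2$, and a dimension $p\to\infty$ with $p\le c_0n$, where $n=N_1+N_2-2$ and $c_0<1$. The minimax regret relative to the best of the $p$ nested rules is
$$(1+o(1))\sqrt{\Big(\frac1{N_1}+\frac1{N_2}\Big)\frac{\log\log p}{2\pi}}.$$
The lower bound covers all classification rules, and the leading term of MEC attains it uniformly over all means and covariance matrices. In contrast, every criterion which adds a dimension penalty to a nonincreasing function of the sample Mahalanobis distance, such as AIC, BIC or $C_p$, has maximal regret of order at least $\sqrt{p/n}$. Finally, when $p/n$ has a positive limit, a selection procedure can be optimal in ratio, uniformly over squared Mahalanobis distances up to $B_n$, if and only if $B_n=o(\sqrt n)$.

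*Key words and phrases:* asymptotic optimality, high dimension, information criterion, iterated logarithm, linear discriminant analysis, minimax regret, variable selection.

## 1 Introduction

Let $\Pi_i$, $i=1,2$, be the populations $\mathcal N_p(\mu_i,\Sigma)$, with equal prior probabilities. A new observation $x$ is to be assigned to one of them on the basis of training samples of sizes $N_1$ and $N_2$. Write $\bar x_1,\bar x_2$ for the sample means and $S$ for the pooled covariance matrix, and put
$$N=N_1+N_2,\qquad n=N-2,\qquad \nu=N_1^{-1}+N_2^{-1},\qquad q_k=1-k/n.$$
For fixed $c_0<1$ and $\gamma>0$, we assume

(A1): $p\le c_0n$.

(A2): $\min(N_1,N_2)\ge\gamma n$.

The candidates are the sets $\{1,\dots,k\}$ for $k\in\mathcal K$, where $p\in\mathcal K\subset\{1,\dots,p\}$. Let $v_{(k)}$ denote the first $k$ coordinates of a vector $v$, and $S_k$ the leading $k\times k$ block of $S$. The squared population and sample Mahalanobis distances of these variables are $\Delta_k^2$ and $D_k^2$, and $\Delta=\Delta_p$. The $k$th linear discriminant rule chooses $\Pi_1$ when
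$$(\bar x_1-\bar x_2)_{(k)}'S_k^{-1}\Big(x-\frac{\bar x_1+\bar x_2}2\Big)_{(k)}>\alpha_k,\qquad \alpha_k=\frac{k}{2q_k}\Big(\frac1{N_2}-\frac1{N_1}\Big).$$
This is the cut-off point of Hyodo and Kubokawa (2013), with limiting ratios replaced by their finite-sample values. Let $L(k)$ be the error probability of this rule given the training samples, and let $R(k)=\mathrm E[L(k)]$.

The criterion MEC of Hyodo and Kubokawa (2013) estimates $R(k)$ by
$$\mathrm{MEC}_0(k)=\Phi\Big(-\frac{q_kD_k^2-k\nu}{2D_k}\Big) \tag{1.1}$$
plus a second-order bias correction. They split it into a fitting term and a data-dependent penalty. For bounded $\Delta$ and polynomially many candidates, they showed that its minimizer is optimal in the sense of Li (1987):
$$L(\hat k)\Big/\min_{k\in\mathcal K}L(k)\xrightarrow{p}1. \tag{1.2}$$
Their example of such a family is $\mathcal K=\{1,\dots,p\}$. We ask how fast the best error can be approached, whether an ordinary penalty would suffice, and how large $\Delta$ may be.

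For the first question, let $m$ be the number of *octaves* $[2^i,2^{i+1})$, $i\ge0$, that meet $\mathcal K$. We show that the minimax regret is asymptotic to $\sqrt{\nu\log m/(2\pi)}$ as $m\to\infty$, and that $\mathrm{MEC}_0$ attains it. No averaging, shrinkage or nonlinear rule improves the constant, even if $\Sigma$ is known. For the other two questions we take $\mathcal K=\{1,\dots,p\}$. We show that criteria of AIC type are, in the worst case, no better in order than using all the variables. We also show that $\Delta^2=o(\sqrt n)$ is the exact range in which (1.2) can hold uniformly, when $p/n$ has a positive limit.

For fixed $p$, Fujikoshi (1985) related the error-rate criterion to AIC. In high dimension, Yamada, Sakurai and Fujikoshi (2017) refined the expansions of the error rate and proposed further criteria. Cai and Zhang (2019) and Gadat, Gerchinovitz and Marteau (2020) obtained minimax rates relative to the Bayes rule under sparsity or smoothness assumptions. We know of no earlier sharp bound relative to the best nested discriminant rule.

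Regression behaves differently in two respects. The oracle inequality of Kneip (1994) for $C_p$ contains no factor that grows with the number of nested models. Also, Leeb (2008) showed that, although AIC and BIC can fail when $p/n$ is not small, GCV and $S_p$ succeed, and their logarithms are a fitting term plus a deterministic penalty. In discrimination no such repair exists.

The factor $\log\log p$ has the same origin as the price of adaptation in signal detection; see Spokoiny (1996), Fan (1996) and Ingster and Suslina (2003). We borrow the mixture over scales and the truncated second moment from that literature. Ingster, Pouet and Tsybakov (2009) used related mixtures in classification. Here it is not enough to show that the signal is undetectable, since the advantage of any classifier over guessing must be bounded at the order $n^{-1/2}$. The cycle in Section 3.1 is a violated cancellation condition in the sense of additive conjoint measurement (Krantz et al., 1971).

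Section 2 derives the minimax regret. Section 3.1 treats criteria of AIC type, and Section 3.2 treats diverging $\Delta$. Section 4 contains concluding remarks, and the Appendix supplies the uniform approximations.

## 2 The Minimax Regret for Nested Candidates

Positive constants $c,C$ may change from line to line. They, and the thresholds $n_0,m_0,p_0$, depend only on $(c_0,\gamma)$. We always take $n\ge n_0$. Note that $\nu\asymp1/n$.

### 2.1 Reduction to a normal sequence

A nonsingular lower triangular transformation of the variables changes none of $L(k),D_k,\Delta_k$. We may therefore take $\Sigma=I_p$ in analyzing them. Write
$$\theta=\frac{\mu_1-\mu_2}{\sqrt\nu},\qquad y=\frac{\bar x_1-\bar x_2}{\sqrt\nu}=\theta+z,\qquad z\sim\mathcal N_p(0,I_p),$$
and define
$$\lambda_k=\|\theta_{(k)}\|^2,\qquad\sigma_k^2=\lambda_k+k,\qquad X_k=\|y_{(k)}\|.$$
For $w_k=S_k^{-1}y_{(k)}$, let $Q_k=y_{(k)}'w_k$, $P_k=\theta_{(k)}'w_k$ and $V_k=\|w_k\|^2$. Put
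$$\rho_k=\frac{P_k}{\sqrt{V_k}},\qquad \hat\rho_k=\frac{q_kQ_k-k}{\sqrt{Q_k}}=\frac{q_kD_k^2-k\nu}{\sqrt\nu D_k},\qquad\Psi(t)=\Phi(-\sqrt\nu\,t/2).$$
Thus $\mathrm{MEC}_0(k)=\Psi(\hat\rho_k)$.

Let $\beta=(N_2-N_1)/(2N)$. We have $(\bar x_1+\bar x_2-\mu_1-\mu_2)/2=\beta\sqrt\nu z+\tilde z/\sqrt N$, where $\tilde z$ is standard normal and $z,\tilde z,S$ are independent. Since $\alpha_k=-\beta\nu k/q_k$,
$$L(k)=\frac12\sum_\pm\Phi\Big(-\frac{\sqrt\nu\rho_k}2\pm\omega_k\Big),\qquad
\omega_k=\beta\sqrt\nu\,\frac{z_{(k)}'w_k-k/q_k}{\sqrt{V_k}}+\frac{\zeta_k}{\sqrt N}, \tag{2.1}$$
where $\zeta_k=\tilde z_{(k)}'w_k/\|w_k\|\sim\mathcal N(0,1)$.

We compare $\rho_k$ and the positive part $\hat\rho_k^+$ with
$$a_k=\sqrt{q_k}\,\frac{\theta_{(k)}'y_{(k)}}{X_k},\qquad b_k=\sqrt{q_k}\Big(X_k-\frac k{X_k}\Big)^+,\qquad r_k=\sqrt{q_k}\,\frac{\lambda_k}{\sigma_k}.$$
Let $\Omega$ be the event that $\|z\|^2\le2n$ and all eigenvalues of $S$ lie in $[C_0^{-1},C_0]$. The singular values of an $n\times p$ standard normal matrix are within $\sqrt p+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\Pr(\Omega^c)\le Ce^{-cn}$ for a suitable constant $C_0$. The following lemma is proved in the Appendix.

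**Lemma 2.1** *Assume* (A1) *and* (A2)*, and let $\mathcal E=\max_{k\le p}(|\rho_k-a_k|+|\hat\rho_k^+-b_k|)$. Then*
$$\mathrm E[\mathcal E1_\Omega]\le C(1+\Delta),\qquad \mathrm E\Big[\max_{k\le p}\min(1,\omega_k^2)\Big]\le C\sqrt\nu.$$
*Also, $\omega_k=O_p(n^{-1/2})$ along every nonrandom sequence of indices and parameters.*

Since $\Phi''$ is bounded, (2.1) and the lemma give
$$\mathrm E\Big[\max_k|L(k)-\Psi(\rho_k)|\Big]\le C\sqrt\nu. \tag{2.2}$$

Next, define
$$T_k=\theta_{(k)}'z_{(k)},\qquad U_k=\|z_{(k)}\|^2-k,\qquad e_k=\frac{|T_k|}{\sigma_k}+\frac{\sqrt{\lambda_k}\,|U_k|}{\sigma_k^2}.$$
Then $\mathrm E[e_k^4]\le C$. From $X_k^2=\sigma_k^2+2T_k+U_k$ we get
$$|X_k-\sigma_k|\le\frac{|2T_k+U_k|}{\sigma_k},\qquad X_k-\sigma_k\le\frac{2T_k+U_k}{2\sigma_k},\qquad \mathrm E|X_k-\sigma_k|\le2.$$
The function $t\mapsto(t-k/t)^+$ is nondecreasing and 2-Lipschitz on $t>0$. Moreover,
$$\frac{a_k-r_k}{\sqrt{q_k}}=\frac{\theta_{(k)}'y_{(k)}}{X_k}\Big(1-\frac{X_k}{\sigma_k}\Big)+\frac{T_k}{\sigma_k}.$$
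It follows that
$$|a_k-r_k|\le3e_k,\qquad b_k\le r_k+2e_k+U_k^+/\sigma_k,\qquad\mathrm E|b_k-r_k|\le4. \tag{2.3}$$
Combining Lemma 2.1, (2.2), (2.3) and $\mathrm E[\max_ke_k]\le Cp^{1/4}$ yields
$$|R(k)-\Psi(r_k)|\le C(1+\Delta)\sqrt\nu,\qquad
\mathrm E\Big[\max_k|L(k)-\Psi(r_k)|\Big]\le C(p^{1/4}+\Delta)\sqrt\nu. \tag{2.4}$$

### 2.2 An upper bound for the leading term of MEC

The leading constant comes from a bound of the type of Darling and Erdős (1956).

**Lemma 2.2** *Let $\mathcal U=\max_{k\in\mathcal K}U_k^+/\sqrt k$. Then $\mathrm E[\mathcal U]\le2\sqrt{\log m}+C$.*

(Proof) For $0<s<1/2$ we have $\log\mathrm E[e^{sU_l}]\le ls^2/(1-2s)$. Doob's inequality therefore gives the maximal form of the bound of Laurent and Massart (2000):
$$\Pr\Big(\max_{k\le l}U_k\ge2\sqrt{lt}+2t\Big)\le e^{-t},\qquad t>0. \tag{2.5}$$
Number the occupied octaves $i=1,\dots,m$ in increasing order, so that $k\ge2^{i-1}$ in the $i$th. Divide this octave into $n_i=\lceil1+\log i\rceil$ intervals with endpoint ratio $2^{1/n_i}$. Apply (2.5) at the largest integer of each interval that contains one, with $t_i=\log i+3\log n_i+t$.

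The total exceptional probability is at most $e^{-t}\sum_i(in_i^2)^{-1}\le Ce^{-t}$. Outside the exceptional event, every $k$ in the $i$th octave satisfies
$$\frac{U_k}{\sqrt k}\le2\Big(1+\frac1{n_i}\Big)\sqrt{t_i}+\frac{2t_i}{2^{(i-1)/2}}\le2\sqrt{\log i}+C(1+t).$$
Integration in $t$ completes the proof. ■

Consider any selection $\hat k\in\mathcal K$ such that
$$\hat\rho_{\hat k}\ge\max_{k\in\mathcal K}\hat\rho_k-1. \tag{2.6}$$
The minimizer of $\mathrm{MEC}_0$ is one. Let $r_*=r_{k_*}=\max_{k\in\mathcal K}r_k$, and put
$$\mathcal K_+=\{k\in\mathcal K:\sigma_k\ge r_*/2\},\qquad e_*=\max_{k\in\mathcal K_+}e_k.$$

We first show that $\mathrm E[e_*]\le C$. Let $\mathcal B_j=\{k\le p:2^j\le\sigma_k<2^{j+1}\}$. If $l$ is the largest element of $\mathcal B_j\cap\mathcal K_+$, then $l\le4^{j+1}$, and $r_l\le r_*$ implies $\lambda_l\le Cr_*2^j$. Doob's $L^2$ inequality for the martingales $T_k$ and $U_k$ gives
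$$\mathrm E\Big[\max_{k\in\mathcal B_j\cap\mathcal K_+}e_k\Big]\le C2^{-j}\sqrt{\lambda_l}\le C\sqrt{r_*2^{-j}}.$$
Only indices with $2^j>r_*/4$ occur, so these bounds have a bounded sum.

For $k\in\mathcal K\setminus\mathcal K_+$ we have $|a_k|\le\sigma_k<r_*/2$. Together with (2.3), this shows that
$$\max_{k\in\mathcal K}a_k\le r_*+3e_*.$$
By (2.6), $b_{\hat k}\ge r_*-\mathcal E'$, where $\mathcal E'=1+2\mathcal E+|b_{k_*}-r_*|$. If $\hat k\in\mathcal K_+$, then (2.3) gives
$$r_*-a_{\hat k}\le\mathcal U+5e_*+\mathcal E'.$$
Otherwise, let $l$ be the largest element of $\mathcal K\setminus\mathcal K_+$, which is nonrandom. Then $b_{\hat k}\le X_l\le r_*/2+|X_l-\sigma_l|$, and hence
$$r_*-a_{\hat k}\le\tfrac32r_*\le3(\mathcal E'+|X_l-\sigma_l|).$$
Taking expectations and using Lemmas 2.1 and 2.2, we find
$$\mathrm E\Big[\Big(\max_{k\in\mathcal K}\rho_k-\rho_{\hat k}\Big)1_\Omega\Big]\le2\sqrt{\log m}+C(1+\Delta). \tag{2.7}$$

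To convert this into an error probability, note that
$$|\Psi'(t)|=\frac{\sqrt\nu}{2\sqrt{2\pi}}\,e^{-\nu t^2/8}.$$
For $\Delta$ below any fixed constant, we bound the exponential by one. For larger $\Delta$, we use that on $\Omega$
$$D_p\ge c(\Delta-C),\qquad\hat\rho_k\le CX_k,\qquad\rho_k=\frac{Q_k-z_{(k)}'w_k}{\sqrt{V_k}}\ge cX_k-\sqrt{2n}.$$
Once $\Delta$ exceeds a suitable constant, these inequalities and (2.6) imply in turn that $\sqrt\nu\hat\rho_p$, $\sqrt\nu X_{\hat k}$ and $\sqrt\nu\rho_{\hat k}$ are at least $c\Delta$. The exponential is then at most $e^{-c\Delta^2}$ on $[\rho_{\hat k},\infty)$, which absorbs the factor $1+\Delta$ in (2.7). Adding the contributions of (2.2) and $\Omega^c$ proves the upper bound.

**Theorem 2.1** *Assume* (A1) *and* (A2)*. For every $\mathcal K$, all $\mu_1,\mu_2$ and every positive definite $\Sigma$, a selection satisfying* (2.6) *obeys*
$$\mathrm E\Big[L(\hat k)-\min_{k\in\mathcal K}L(k)\Big]\le\sqrt{\frac\nu{2\pi}}\,\big(\sqrt{\log m}+C\big).$$

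### 2.3 A lower bound for all classification rules

Let $\psi$ be any rule, possibly randomized, that classifies $x$ from the training samples. Let $\mathrm{Err}(\psi)$ be its unconditional error probability, and put
$$\Theta_0=\{(\mu_1,\mu_2,\Sigma):\Sigma=I_p,\ \Delta\le1\}.$$
We hide a weak signal at one of many well separated scales.

Let $m\ge m_0$, and set
$$h=\lceil\log_2\{4(\log m)^2\}\rceil,\qquad G=2^h,\qquad M=\lfloor m/(h+1)\rfloor-1,$$
$$A=\sqrt{2\log M},\qquad u=A-\sqrt{8\log A}.$$
For $m_0$ large, $u\ge2$ and $G\ge u^4$. Also $\nu u^2\le C\sqrt\nu$, because $m\le1+\log_2n$.

For $s=1,\dots,M$, choose $k_s\in\mathcal K$ in the $s(h+1)$th occupied octave, and let $k_0=0$. Then $k_s\ge Gk_{s-1}$ and $G\le k_s\le n/G$. Put
$$J_s=\{k_{s-1}+1,\dots,k_s\},\qquad l_s=\sharp(J_s),\qquad\tau_s=u\sqrt{2/l_s}\le1.$$
The prior draws $s$ uniformly. It then draws independent $\mathcal N(0,\tau_s)$ coordinates of $\theta$ on $J_s$ and sets the other coordinates to zero. The parameters are
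$$\Sigma=I_p,\qquad\mu_1=\sqrt\nu\,(N_2/N)\theta,\qquad\mu_2=-\sqrt\nu\,(N_1/N)\theta.$$

We first evaluate the candidate $k_s$. Given $s$, the variable $\lambda=\|\theta\|^2$ has mean $u\sqrt{2l_s}$ and second moment at most $6u^2l_s$. Thus $\mathrm E[\Delta^4]\le C\nu$, and the prior probability of the complement of $\Theta_0$ is at most $C\nu$. Using
$$\frac\lambda{\sqrt k}-\frac{\lambda^2}{2k^{3/2}}\le\frac\lambda{\sqrt{\lambda+k}}\le\frac\lambda{\sqrt k}$$
and $\min(q_{k_s},l_s/k_s)\ge1-1/G$, we get $\mathrm E[r_{k_s}]\ge\sqrt2u-5$ and $\mathrm E[r_{k_s}^2]\le6u^2$. By (2.4) and a Taylor expansion of $\Psi$ at zero,
$$\mathrm E_{\rm prior}\Big[\min_{k\in\mathcal K}R(k)\Big]\le\frac12-\sqrt{\frac\nu{2\pi}}\,\frac u{\sqrt2}+C\sqrt\nu. \tag{2.8}$$

We now bound the advantage of $\psi$ over guessing. Let $\mathrm E_0$ refer to $\theta=0$, and let $\mathrm E_s,\Pr_s$ refer to the mixture given $s$. The likelihood ratio of the training samples relative to $\theta=0$ is $\exp(\theta'y-\|\theta\|^2/2)$. Its average given $s$ is
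$$\Lambda_s=(1+\tau_s)^{-l_s/2}\exp(\kappa_s\|y_{J_s}\|^2/2),\qquad\kappa_s=\tau_s/(1+\tau_s).$$
Write $\mu_i=\epsilon_i\theta$, so that $\epsilon_i^2\le\nu$. Given $s$ and the training samples, a new observation from $\Pi_i$ has
$$x_{J_s}\sim\mathcal N\big(\epsilon_i\kappa_sy_{J_s},(1+\epsilon_i^2\kappa_s)I\big),$$
and its remaining coordinates are independent standard normal variables. Let $1+\xi_{si}$ be its density relative to $\mathcal N_p(0,I_p)$. The joint likelihood ratio of the samples and $x$ is then $M^{-1}\sum_s\Lambda_s(1+\xi_{si})$. The formula for the Bayes error gives
$$\mathrm E_{\rm prior}[\mathrm{Err}(\psi)]\ge\frac12-\frac14\sum_{i=1}^2\mathrm E_0\Big|\frac1M\sum_s\Lambda_s\xi_{si}\Big|. \tag{2.9}$$

A normal integral shows that
$$v_{si}:=\mathrm E_0[\xi_{si}^2\mid y]=(1-\epsilon_i^4\kappa_s^2)^{-l_s/2}\exp\Big(\frac{\epsilon_i^2\kappa_s^2\|y_{J_s}\|^2}{1-\epsilon_i^2\kappa_s}\Big)-1.$$
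Under $\Pr_s$ we have $\|y_{J_s}\|^2=(1+\tau_s)\chi^2_{l_s}$. Therefore
$$\mathrm E_s[v_{si}]\le\exp(C\nu l_s\tau_s^2)-1\le C\nu u^2,\qquad\log\Lambda_s\le\frac{u^2}2+\frac{\tau_s}2(\chi^2_{l_s}-l_s).$$
For $t=2\log u$, the choice of $u$ ensures that
$$u^2/2+u\sqrt{2t}+2t\le(u+2\sqrt t)^2/2\le\log M.$$
By (2.5), the event $F_s=\{\Lambda_s\le M/u^2\}$ thus satisfies $\Pr_s(F_s^c)\le u^{-2}$.

Under $\theta=0$ and given $y$, the variables $\xi_{1i},\dots,\xi_{Mi}$ are centered and independent, because the $J_s$ are disjoint. We use the second moment on $F_s$, and the triangle and Cauchy–Schwarz inequalities on $F_s^c$:
$$\mathrm E_0\Big|\frac1M\sum_s\Lambda_s\xi_{si}\Big|
\le\frac1M\Big(\sum_s\frac M{u^2}\mathrm E_s[v_{si}]\Big)^{1/2}+\max_s\big({\Pr}_s(F_s^c)\,\mathrm E_s[v_{si}]\big)^{1/2}\le C\sqrt\nu.$$

Now subtract (2.8) from (2.9), and discard the complement of $\Theta_0$ at a cost of $C\nu$. Since $u/\sqrt2\ge\sqrt{\log m}-\sqrt{2\log\log m}-C$, we arrive at the lower bound.

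**Theorem 2.2** *Assume* (A1)*,* (A2) *and $m\ge m_0$. Every classification rule $\psi$ satisfies*
$$\sup_{\Theta_0}\Big\{\mathrm{Err}(\psi)-\min_{k\in\mathcal K}R(k)\Big\}\ge\sqrt{\frac\nu{2\pi}}\,\big(\sqrt{\log m}-\sqrt{2\log\log m}-C\big).$$

Because $\mathrm E[\min_kL(k)]\le\min_kR(k)$, the two theorems match for both benchmarks.

**Corollary 2.1** *Assume* (A1)*,* (A2) *and $m\to\infty$. Then*
$$\inf_\psi\sup_{\mu_1,\mu_2,\Sigma}\Big\{\mathrm{Err}(\psi)-\mathrm E\Big[\min_{k\in\mathcal K}L(k)\Big]\Big\}=(1+o(1))\sqrt{\frac{\nu\log m}{2\pi}},$$
*and the rule selected by $\mathrm{MEC}_0$ attains this value. The same holds with $\min_kR(k)$ as the benchmark, and with the supremum restricted to $\Theta_0$. For $\mathcal K=\{1,\dots,p\}$, one may replace $\log m$ by $\log\log p$.*

## 3 Limits to the Asymptotic Properties of MEC

In this section $\mathcal K=\{1,\dots,p\}$.

### 3.1 Criteria with separate fitting and penalty terms

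We say that a selection is *of AIC type* if it is the smallest minimizer of
$$f(D_k^2,D_p^2)+g(k,D_p^2), \tag{3.1}$$
where $f$ and $g$ are real Borel functions and $f$ is nonincreasing in its first argument. Both functions may depend arbitrarily on $(N_1,N_2,p)$.

Up to terms common to all $k$, AIC and BIC have $f=-N\log(n\nu+D_k^2)$. Mallows' $C_p$ for the regression of the group label on the variables has $f$ proportional to $(n\nu+D_p^2)/(n\nu+D_k^2)$. The class also contains $\Phi(-D_k/2)$ plus any deterministic penalty.

We construct four parameter points that make incompatible demands on (3.1). Let $l=\lfloor\eta p\rfloor$, where $\eta>0$ is a small constant, and let $p\ge p_0$ with $p_0$ chosen after $\eta$. For each row $(j,s,t)$ of Table 1, take $\Sigma=I_p$ and
$$\frac{\lambda_k}l=\begin{cases}s^2,&1\le k<jl,\\ t^2-j,&jl\le k<p,\\ 4,&k=p.\end{cases}$$
These sequences are nondecreasing, so they come from mean vectors. For small $\eta$ the four points lie in $\Theta_0$. The law of $D_p^2$ is the same at all four, since it depends on the parameters only through $\lambda_p$.

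Define the windows $\mathcal I_i=\{k\ge1:i\le k/l\le i+10^{-4}\}$ for $i=0,1,2$.

Table 1. Four parameter points.

| $j$ | $s$ | $t$ | $t-j/t$ | best window |
|---|---|---|---|---|
| 1 | 1.49 | 2.00 | 1.5 | $\mathcal I_1$ |
| 2 | 0.12 | 1.48 | 0.1286… | $\mathcal I_2$ |
| 2 | 1.02 | 2.01 | 1.0149… | $\mathcal I_0$ |
| 1 | 0.11 | 1.03 | 0.0591… | $\mathcal I_0$ |

For $k<p$ and $v=k/l$, the quantity $r_k/\sqrt{lq_k}$ equals $s^2/\sqrt{s^2+v}$ when $v<j$, and $(t^2-j)/\sqrt{t^2-j+v}$ when $v\ge j$. Both pieces decrease strictly, starting from $s$ and $t-j/t$ respectively. Also $r_p/\sqrt l\le4\sqrt\eta$, and $q_k\ge1-3\eta$ on the windows. For $\eta$ small and $p_0$ large, it follows that $r_*-r_k\ge c\sqrt l$ outside the best window. By (2.4),
$$\mathrm E[L(\hat k)]-\min_kR(k)\ge c\sqrt{l\nu}\,\Pr(\hat k\notin\text{best window})-Cp^{1/4}\sqrt\nu. \tag{3.2}$$

We claim that the probability in (3.2) exceeds $1/8$ at one of the four points. Suppose not.

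Recall that $D_k^2$ is distributed as $n\nu X_k^2/\chi^2_{n-k+1}$, that $\mathrm E|X_k-\sigma_k|\le2$, and that $D_k$ is nondecreasing in $k$. We apply these facts at the endpoints of $\mathcal I_0$ and $\mathcal I_j$, where $\sigma_k/\sqrt l$ is within $0.001$ of $s$ and $t$ respectively. For $\eta$ small and $p_0$ large, with probability at least $15/16$,
$$\Big|\frac{D_k}{\sqrt{l\nu}}-s\Big|\le0.005\ \text{ on }\mathcal I_0,\qquad\Big|\frac{D_k}{\sqrt{l\nu}}-t\Big|\le0.005\ \text{ on }\mathcal I_j.$$

Put $F(v)=f(l\nu v^2,D_p^2)$ and $g_i=\min_{k\in\mathcal I_i}g(k,D_p^2)$. Compare the criterion at $\hat k$ with its value at the minimizer of $g$ in the other of the windows $\mathcal I_0,\mathcal I_j$. By the monotonicity of $F$, each inequality below holds with probability at least $13/16$ at the corresponding parameter point:
$$\begin{aligned}
F(2.005)+g_1&<F(1.485)+g_0,\\
F(1.485)+g_2&<F(0.115)+g_0,\\
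F(1.025)+g_0&\le F(2.005)+g_2,\\
F(0.115)+g_0&\le F(1.025)+g_1.
\end{aligned}$$
The first two are strict because $\hat k$ is the smallest minimizer.

These inequalities involve the data only through $D_p^2$, whose law is common to the four points. Hence all four hold at some single value of $D_p^2$. Their sum reads $0<0$, which proves the claim. Substitution in (3.2) gives the next theorem.

**Theorem 3.1** *Assume* (A1)*,* (A2)*, $\mathcal K=\{1,\dots,p\}$ and $p\ge p_0$. Every selection of AIC type satisfies*
$$\sup_{\Theta_0}\Big\{\mathrm E[L(\hat k)]-\min_kR(k)\Big\}\ge c\sqrt{p/n}.$$
*In particular, if $p/n$ has a positive limit, then* (1.2) *fails along some sequence of parameters with $\Delta\le1$.*

The order is exact. The choice $\hat k=p$ is of AIC type, with $f=0$ and $g=-k$. On $\Theta_0$ we have
$$\sqrt\nu r_p\ge\sqrt{q_p}(\Delta-\sqrt{p\nu})\ge\Delta-C\sqrt{p/n},$$
and every $L(k)$ is at least the Bayes error $\Phi(-\Delta/2)$. By (2.4), using all the variables has regret at most $C\sqrt{p/n}$ there.

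### 3.2 Optimality under a diverging Mahalanobis distance

We use the standard bounds $-1\le(\log\Phi)''\le0$ and $0\le(\log\Phi)'(t)\le1+|t|$. Since $\log\cosh t\le t^2/2$ and $|\sqrt\nu\rho_k|\le\Delta$, formula (2.1) gives
$$|\log L(k)-\log\Psi(\rho_k)|\le C(1+\Delta^2)\omega_k^2. \tag{3.3}$$
For a selection satisfying (2.6), Lemma 2.1 and (2.7) now show that, uniformly in the parameters,
$$\log\frac{L(\hat k)}{\min_kL(k)}=O_p\Big(\frac{(1+\Delta)(1+\Delta+\sqrt{\log m})}{\sqrt n}\Big).$$
Thus (1.2) holds whenever $\Delta^2=o(\sqrt n)$.

For the converse, suppose that $q_p\to q\in(0,1)$, and fix $\varepsilon>0$. Choose $\mu_1-\mu_2=(\delta_1,0,\dots,0,\delta_p)'$ with
$$\delta_1^2+\delta_p^2=\Delta^2=\varepsilon\sqrt n,\qquad\delta_1=\frac{\sqrt{q_p}\,\Delta^2}{\sqrt{\Delta^2+p\nu}}.$$
Keep the means fixed, and let $\Pr_h$ correspond to $\Sigma_h=\mathrm{diag}(1+h/\sqrt n,1,\dots,1)$. For fixed $h$ these laws are mutually contiguous, because only one normal variance changes, by $O(n^{-1/2})$. Their squared Mahalanobis distances are eventually at most $2\varepsilon\sqrt n$.

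Let $L_h(k)$ be the conditional error computed with $\Sigma_h$. We study this function of the samples under $\Pr_0$. It is obtained from (2.1) by dividing $\rho_k$ and $\omega_k$ by $(1+h\pi_k/\sqrt n)^{1/2}$, where $\pi_k$ is the squared first coordinate of $w_k/\|w_k\|$. Clearly $\pi_1=1$, while Lemma 5.1 gives
$$\pi_p=q_py_1^2/X_p^2+o_p(1)\xrightarrow{p}q^2.$$

With probability tending to one, $\sqrt\nu\rho_1=\delta_1$. Since $\sqrt\nu r_p=\delta_1$, Lemma 2.1 and (2.3) show that $Y_n=(\nu\rho_p^2-\delta_1^2)/8$ is bounded in probability. The right side of (3.3) is $o_p(1)$ for $k=1$ and $k=p$. The expansion $\log\Phi(-t)=-t^2/2-\log(t\sqrt{2\pi})+o(1)$ therefore yields
$$\log\frac{L_h(1)}{L_h(p)}=Y_n+dh+o_p(1),\qquad d=\frac{\varepsilon q(1-q^2)}8>0.$$
For every $k<p$, $L_h(k)$ is at least the Bayes error of the first $p-1$ variables, and this Bayes error equals $L_h(1)(1+o_p(1))$.

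Fix $h$ so large that $\Pr_0(|Y_n|\le dh-1)\ge1/2$ for all large $n$. On this event, apart from a set of vanishing probability,
$$\hat k<p\ \Longrightarrow\ \frac{L_h(\hat k)}{\min_kL_h(k)}\ge e^{1/2},\qquad
\hat k=p\ \Longrightarrow\ \frac{L_{-h}(\hat k)}{\min_kL_{-h}(k)}\ge e^{1/2}.$$
If (1.2) held under both $\Pr_h$ and $\Pr_{-h}$, contiguity would make both conclusions have vanishing $\Pr_0$-probability. This is impossible. The argument applies along any subsequence, so the threshold is established.

**Theorem 3.2** *Assume* (A1)*,* (A2)*, $\mathcal K=\{1,\dots,p\}$, and that $p/n$ has a positive limit. Let $B_n>0$. A selection procedure satisfying* (1.2) *uniformly over all $(\mu_1,\mu_2,\Sigma)$ with $\Delta^2\le B_n$ exists if and only if $B_n=o(\sqrt n)$. In that case the minimizer of $\mathrm{MEC}_0$ is such a procedure.*

## 4 Concluding Remarks

For nested families with $m\to\infty$, the leading term of MEC is asymptotically minimax, including the constant, among all classification rules. For the full nested family with $p/n$ tending to a positive limit, the dependence of its penalty on the fit of each candidate is indispensable, and the condition of bounded $\Delta$ can be relaxed exactly to $\Delta^2=o(\sqrt n)$.

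The factor $\sqrt{\log m}$ comes from weak signals. In Section 2.2, the indices $k\in\mathcal K_+$ with $k\le r_*^2$ contribute at most $2\max_{k\le r_*^2}|U_k|/r_*$ to $U_k^+/\sigma_k$, and this has bounded mean. Only the octaves above $r_*^2$ therefore count. In particular, the regret is $O(n^{-1/2})$ when the best approximate error $\Psi(r_*)$ stays away from $1/2$.

Our upper bounds concern the selections (2.6). They allow any bias correction that is placed inside $\Phi$ in (1.1) and truncated at $\pm\sqrt\nu/4$. We make no claim for the untruncated correction of MEC, which contains negative powers of $D_k$. The lower bounds in Theorems 2.2 and 3.2 do apply to MEC itself. The constants $c$ and $p_0$ in Theorem 3.1 have not been optimized.

## 5 Appendix

Throughout the Appendix $\Sigma=I_p$, and $\|\cdot\|_{L^r}$ is the $L^r$ norm of a random variable.

### 5.1 Maximal inequalities for quadratic forms

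**Lemma 5.1** *Assume* (A1)*. For $l\le p$ and nonrandom $u,v\in\mathbb R^l$,*
$$\text{(i)}\quad\Big\|\max_{k\le l}\big|q_ku_{(k)}'S_k^{-1}v_{(k)}-u_{(k)}'v_{(k)}\big|\Big\|_{L^4}\le\frac{C\|u\|\|v\|}{\sqrt n},$$
$$\text{(ii)}\quad\Big\|\max_{k\le l}\big|q_k^3u_{(k)}'S_k^{-2}u_{(k)}-\|u_{(k)}\|^2\big|\Big\|_{L^2}\le\frac{C\|u\|^2}{\sqrt n}.$$

(Proof) Take $\|u\|=\|v\|=1$. For a unit vector $e\in\mathbb R^k$, the classical representations underlying Lemma 6.1 of Hyodo and Kubokawa (2013) are
$$e'S_k^{-1}e\overset d=\frac n{\chi^2_{n-k+1}},\qquad e'S_k^{-2}e\overset d=\Big(\frac n{\chi^2_{n-k+1}}\Big)^2\Big(1+\frac{\chi^2_{k-1}}{\chi^2_{n-k+2}}\Big),$$
with independent chi-square variables. With polarization, they prove (i) and (ii) for each single $k$. They also show that $n^{-1}\mathrm{tr}\,S_k^{-1}$ is within $C/\sqrt n$ of $k/(nq_k)$ in $L^4$.

To pass to the maximum, use the Bartlett decomposition $nS=HH'$ with $H$ lower triangular. Its $k$th row begins with $(g_k',\sqrt{\chi_k})$, where $g_k\sim\mathcal N_{k-1}(0,I)$ and $\chi_k\sim\chi^2_{n-k+1}$, all independent. Let $\mathcal F_k$ be generated by the first $k$ rows. Let $M=\sqrt nH_{k-1}^{-1}$, where $H_{k-1}$ is the leading block, so that $M'M=S_{k-1}^{-1}$. Put
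$$\eta(u)=\sqrt n\,u_k-g_k'Mu_{(k-1)},\qquad A_k(u,v)=u_{(k)}'S_k^{-1}v_{(k)},\qquad Z_k=u_{(k)}'S_k^{-2}u_{(k)},$$
with $A_0=Z_0=0$. Block inversion gives
$$A_k(u,v)=A_{k-1}(u,v)+\frac{\eta(u)\eta(v)}{\chi_k},$$
$$Z_k=Z_{k-1}-\frac{2\eta(u)\,g_k'MS_{k-1}^{-1}u_{(k-1)}}{\chi_k}+\frac{\eta(u)^2(n+\|M'g_k\|^2)}{\chi_k^2}.$$

With $h_k=n-k-1$, we have $\mathrm E[\chi_k^{-1}]=1/h_k$ and $\mathrm E[\chi_k^{-2}]=1/\{h_k(h_k-2)\}$. The first recursion shows that
$$(h_k/n)A_k(u,v)-u_{(k)}'v_{(k)}$$
is a martingale. Since $h_k/n=q_k(1+O(1/n))$, Doob's inequality and the bound at $k=l$ give (i).

The second recursion gives $\mathrm E[Z_k\mid\mathcal F_{k-1}]=\vartheta_kZ_{k-1}+\Gamma_k$, where
$$\vartheta_k=1+\frac2{h_k}+\frac2{h_k(h_k-2)},\qquad\Gamma_k=\frac{\{nu_k^2+A_{k-1}(u,u)\}(n+\mathrm{tr}\,S_{k-1}^{-1})}{h_k(h_k-2)}.$$
The products $t_k=\prod_{i\le k}\vartheta_i$ lie in $[1,C]$. The bounds for a single index give
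$$\|\Gamma_k-\mathrm E[\Gamma_k]\|_{L^2}\le C(u_k^2+1/n)/\sqrt n,$$
and the sum of these norms is at most $C/\sqrt n$. Hence
$$\frac{Z_k-\mathrm E[Z_k]}{t_k}-\sum_{i\le k}\frac{\Gamma_i-\mathrm E[\Gamma_i]}{t_i}$$
is a martingale whose value at $k=l$ has $L^2$ norm at most $C/\sqrt n$. Doob's inequality and $|q_k^3\mathrm E[Z_k]-\|u_{(k)}\|^2|\le C/\sqrt n$ give (ii). ■

### 5.2 Proof of Lemma 2.1

We have
$$\mathrm E[e^{-sX_k^2/2}]=(1+s)^{-k/2}\exp\Big(-\frac{\lambda_ks}{2(1+s)}\Big).$$
Markov's inequality with $s=1$ and with $s=t^{-2}-1$ gives, for $0<t\le1/2$,
$$\Pr(X_k<\sigma_k/2)\le e^{-\sigma_k^2/8},\qquad\Pr(X_k<t\sigma_k)\le\big(te^{(1-t^2)/2}\big)^k\le2t(3/4)^{k-1}. \tag{5.1}$$
Since $\sigma_k^2\ge k$, the first bound implies
$$\sum_k\sigma_k^2\Pr(X_k<\sigma_k/2)\le C. \tag{5.2}$$

We begin with $\mathcal E$. For each nonempty block $\mathcal B_j=\{k\le p:2^j\le\sigma_k<2^{j+1}\}$, let
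$$\mathcal D_j=\max_{k\in\mathcal B_j}\big\{|q_kQ_k-X_k^2|+|q_kP_k-\theta_{(k)}'y_{(k)}|+|q_k^3V_k-X_k^2|\big\}.$$
Lemma 5.1, applied conditionally on $y$ with $l=\max\mathcal B_j$, shows that $\mathrm E[\mathcal D_j]\le C4^j/\sqrt n$.

On $\Omega$, both $Q_k$ and $V_k$ lie between $cX_k^2$ and $CX_k^2$. If $k\in\mathcal B_j$ and $X_k\ge\sigma_k/2$, it follows that
$$|\hat\rho_k^+-b_k|\le2\big|\sqrt{q_kQ_k}-X_k\big|\le C2^{-j}\mathcal D_j,$$
$$|\rho_k-a_k|\le\frac{C\mathcal D_j}{X_k}+\frac{C\sqrt{\lambda_k}\,\mathcal D_j}{X_k^2}\le C2^{-j}\mathcal D_j.$$
The expectations of these bounds sum over $j$ to at most $C\sigma_p/\sqrt n\le C(1+\Delta)$. If $X_k<\sigma_k/2$, then $|\rho_k|$, $|a_k|$, $\hat\rho_k^+$ and $b_k$ are all at most $C\sigma_k$ on $\Omega$. By (5.2), these indices contribute at most $C$. This proves the first assertion.

We turn to $\omega_k$. Put $K_k=(q_kz_{(k)}'w_k-k)/\sigma_k$. Lemma 5.1(i), applied conditionally on $z$, and the identity $z_{(k)}'y_{(k)}-k=T_k+U_k$ give $\mathrm E[K_k^4]\le C$. On $\Omega$,
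$$|\omega_k|\le C\sqrt\nu\,\big(|K_k|\sigma_k/X_k+|\zeta_k|\big).$$
Together with (5.1), this proves $\omega_k=O_p(n^{-1/2})$ for a nonrandom index. It also shows that the indices with $X_k\ge\sigma_k/2$ contribute to the expected maximum at most
$$C\nu\,\mathrm E\Big[\max_k(K_k^2+\zeta_k^2)\Big]\le C\nu\sqrt p\le C\sqrt\nu.$$

If $X_k<\sigma_k/2$, then $\|z_{(k)}\|\le2\sigma_k$, and on $\Omega$
$$\omega_k^2\le C\nu\big(\sigma_k^2+\zeta_k^2+k\sigma_k^2/X_k^2\big).$$
The first two terms are covered by (5.2) and the preceding bound. For the third, (5.1) gives
$$\mathrm E\Big[\min\Big(1,\frac{\nu k\sigma_k^2}{X_k^2}\Big)1_{\{X_k<\sigma_k/2\}}\Big]\le\int_0^12\sqrt{\frac{\nu k}s}\Big(\frac34\Big)^{k-1}ds=4\sqrt{\nu k}\Big(\frac34\Big)^{k-1}.$$
The sum over $k$ is at most $C\sqrt\nu$. Finally, $\Omega^c$ contributes at most $Ce^{-cn}$. ■

## References

[1] Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. Roy. Statist. Soc.* B, **81**, 675–705.

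[2] Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, **23**, 143–155.

[3] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

[4] Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. *J. Amer. Statist. Assoc.*, **91**, 674–688.

[5] Fujikoshi, Y. (1985). Selection of variables in two-group discriminant analysis by error rate and Akaike's information criteria. *J. Multivariate Anal.*, **17**, 27–37.

[6] Gadat, S., Gerchinovitz, S. and Marteau, C. (2020). Optimal functional supervised classification with separation condition. *Bernoulli*, **26**, 1797–1831.

[7] Hyodo, M. and Kubokawa, T. (2013). A variable selection criterion for linear discriminant rule and its optimality in high dimensional setting. Discussion Paper CIRJE-F-872, University of Tokyo. Revised version: *J. Multivariate Anal.*, **123** (2014), 364–379.

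[8] Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Phil. Trans. R. Soc.* A, **367**, 4427–4448.

[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[10] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*, **22**, 835–866.

[11] Krantz, D. H., Luce, R. D., Suppes, P. and Tversky, A. (1971). *Foundations of Measurement*, Vol. I. Academic Press.

[12] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

[13] Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli*, **14**, 661–690.

[14] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, **15**, 958–975.

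[15] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, **24**, 2477–2498.

[16] Yamada, T., Sakurai, T. and Fujikoshi, Y. (2017). High-dimensional asymptotic results for EPMCs of W- and Z-rules. Technical Report 17-12, Hiroshima Statistical Research Group, Hiroshima University.
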